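# A Short Proof of the Optimal Resilient Actuation-Sensing-Communication Co-design for Plants Spanned by Disjoint Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the design of a closed loop that has no structurally fixed modes after any $k$ failures, using the fewest dedicated actuators, dedicated sensors and feedback links. For plants whose state digraph is spanned by disjoint cycles, Pequito, Khorrami, Krishnamurthy and Pappas showed that $k+1$ separate minimum designs form an optimal solution, computable in polynomial time. We give a short, self-contained proof of this theorem under the same assumption, with a linear running time. No result of structural systems theory is invoked. Instead, we observe that a common factor of the open-loop and closed-loop characteristic polynomials would split each closed-loop power trace into two parts, and that a closed walk through a feedback link contributes a monomial that fits in neither. The same observation proves the general graph criterion for structurally fixed modes. Finally, an example shows a case that the original link-selection procedure omits and that the present one covers.

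## I. Introduction

A decentralized controller may lose actuators, sensors or communication links through faults or attacks. A basic requirement is that such losses create no *fixed mode* [2], that is, no eigenvalue that the remaining feedback cannot move. Pequito, Khorrami, Krishnamurthy and Pappas [1] asked for the smallest architecture that meets this requirement under any $k$ failures. Their main result, Theorem 4 of [1], solves the problem when the state digraph is spanned by disjoint cycles.

The proof in [1] combines a maximum-matching construction with two imported theorems. One describes the dedicated actuators that ensure structural controllability [3]. The other, which carries the algebraic difficulty, is the graph criterion for structurally fixed modes of Pichai, Sezer and Šiljak [4]. That criterion builds on the characterization of Sezer and Šiljak [5], and hence on the rank test of Anderson and Clements [6]. Liu and Morse [7] simplified the proof of the rank test using matroids.

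The closest later work is by Moothedath, Chaporkar and Belur [8]. For the same plants, with every state actuated and measured and with no failures, they select links in linear time through the strong connectivity augmentation of Eswaran and Tarjan [9], as corrected by Raghavan [10]. Resilient link selection for prescribed input and output matrices is studied in [11]. Both [8] and [11] take the criterion of [4] as given. Thus the shortest earlier route to the theorem that we know of consists of [4]–[6], the augmentation of [9], and the counting argument of [1].

Here we replace the whole chain [4]–[6] by one short lemma about traces. It needs no rank test, no partition of the channels and no structural controllability theorem. The part of [3] that is needed follows from it as well.

The remaining ideas are not new. Replication and counting come from [1], and the link construction is that of [9], with the initial pairs chosen greedily from a list. The fact that a variable of a generic determinant occurs in only one factor goes back to Frobenius (see [12]). Factorizations of generic characteristic polynomials appear in control theory in [13], [14], and the expansion of traces over closed walks is classical. Our contribution is the argument that combines these last facts to exclude fixed modes.

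In summary, the paper provides: (*i*) a direct proof of the co-design theorem of [1] under its original assumption, with a linear running time; (*ii*) a repair of a missing case in the procedure of [1]; and (*iii*) as a by-product, a short proof of the criterion of [4], and hence of Theorem 1 of [1], for arbitrary patterns.

Section II states the problem, and Section III fixes terminology. Section IV contains the results, Section V an example, and Section VI the conclusions. All proofs are in the Appendix.

## II. Problem Formulation

Consider the plant and static output feedback

$$x[t+1]=Ax[t]+Bu[t],\qquad y[t]=Cx[t],\qquad u[t]=Ky[t], \tag{1}$$

with $x\in\mathbb R^n$. Binary matrices $\bar A,\bar B,\bar C,\bar K$ mark the free entries of $A,B,C,K$, and all other entries are zero. A *realization* assigns real values to the free entries of $A,B,C$. The free entries of $K$ are the *links* from sensors to actuators, and $\bar K$ is the *information pattern*.

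*Definition 1:* A *fixed mode* of a realization is a number that is an eigenvalue of $A+BKC$ for every real $K$ allowed by $\bar K$. The pattern $(\bar A,\bar B,\bar C,\bar K)$ has *no structurally fixed modes* if almost every realization has no fixed mode. ◇

Likewise, *structural* controllability and observability mean controllability and observability of almost every realization.

We call actuators and sensors *devices*. A device is *dedicated* if it is attached to a single state, and several devices may be attached to the same state. A *design* consists of a collection $\mathcal I_B$ of dedicated actuators, a collection $\mathcal I_C$ of dedicated sensors, and a set $\mathcal K$ of links between them. A *failure* deletes one link, or one device together with its links. The following is problem $\mathcal P_2$ of [1].

$\mathcal P$: Given $\bar A$ and an integer $k\ge0$, minimize $|\mathcal I_B|+|\mathcal I_C|+|\mathcal K|$ over the designs that have no structurally fixed modes after any set of at most $k$ failures. ◦

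## III. Preliminaries and terminology

The *closed-loop digraph* $\mathcal D(\bar A,\bar B,\bar C,\bar K)$ has a vertex for each state, actuator and sensor. Free entries $A_{ij},B_{ij},C_{ij},K_{ij}$ give the edges $x_j\to x_i$, $u_j\to x_i$, $x_j\to y_i$, $y_j\to u_i$, respectively. Omitting the links gives $\mathcal D(\bar A,\bar B,\bar C)$, and keeping only the states gives $\mathcal D(\bar A)$.

A strongly connected component (SCC) of $\mathcal D(\bar A)$ is a *source* if no edge enters it, and a *sink* if no edge leaves it. It may be both. These are the non-top linked and non-bottom linked SCCs of [1]. Throughout, $p$ is the number of sources and $m$ the number of sinks. Every state is reached from a source and reaches a sink.

Regard the free entries as independent variables, one per edge, and let $R$ be the ring of real polynomials in them. The *weight* of a walk is the product of its edge variables. Put $M=A+BKC$. The entry $M_{ij}$ is the total weight of the steps from $x_j$ to $x_i$, where a *step* has the form $x_j\to x_i$ or $x_j\to y\to u\to x_i$. Hence, for $r\geq 1$,

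$$\operatorname{tr}M^r=\text{the total weight of the closed walks made of } r \text{ steps}. \tag{2}$$

All signs in (2) are positive, so no monomial cancels.

We use two textbook facts about monic polynomials $f,g\in R[z]$ [15, Ch. IV].

- *Power sums.* The sum $s_r(f)$ of the $r$-th powers of the roots of $f$, with multiplicity, is an integer polynomial in the coefficients of $f$. So it contains only variables that occur in $f$.
- *Resultants.* The resultant of $f$ and $g$ is an element of $R$, and it is zero if and only if they share a monic factor of positive degree in $R[z]$. It vanishes at given values of the variables if and only if the two specialized polynomials share a complex root.

## IV. Resilient actuation-sensing-communication co-design

We first give the algebraic lemma, then the choice of links, and then the co-design theorem. The lemma does not require dedicated devices.

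*Lemma 1:* Suppose that every state lies on a closed walk through a link, and that $\det(A+BKC)$ is not the zero polynomial. Then $(\bar A,\bar B,\bar C,\bar K)$ has no structurally fixed modes. ◇

The assumption of [1] is the following.

**A1** The pattern $\bar A$ allows a permutation matrix. Equivalently, its bipartite graph has a perfect matching, or $\mathcal D(\bar A)$ is spanned by disjoint cycles. ◇

Under **A1**, the determinant in Lemma 1 is nonzero: take $A$ to be that permutation matrix and $K=0$. It is therefore enough to make the closed-loop digraph strongly connected.

*Definition 2:* A *layer* consists of $p$ dedicated actuators, one attached to each source, and $m$ dedicated sensors, one attached to each sink. ◇

In a layer, every actuator reaches a sensor and every sensor is reached from an actuator. So the first step below is always possible.

**Procedure 1**: Given a layer, proceed as follows.

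1. Form a list of pairs $(u,y)$, with actuator $u$ reaching sensor $y$, in which every device occurs.
2. Choose from the list an inclusion-maximal set of disjoint pairs $(u_1,y_1),\dots,(u_q,y_q)$. Add the links $y_i\to u_{i+1}$, with indices modulo $q$.
3. Link the remaining sensors and actuators one-to-one until one kind runs out. Link each device still left to any device of the other kind. ◦

*Lemma 2:* Procedure 1 uses $\max\{p,m\}$ links and makes the closed-loop digraph of the layer strongly connected. It can be run in time linear in the size of $\mathcal D(\bar A)$. ◇

*Remark 1:* The procedure of [1] lists all reachable pairs and takes a maximum matching. It then continues as if $q=\min\{p,m\}$. When this equality holds, its output is also an output of Procedure 1. Section V shows that the equality can fail. ◇

We can now state the main result, which is Theorem 4 of [1] with the optimal value made explicit.

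*Theorem 1:* Assume **A1**. Take $k+1$ disjoint groups of dedicated devices. Let each group consist of a minimum collection of actuators ensuring structural controllability and a minimum collection of sensors ensuring structural observability. Then:

(a) each group is a layer, and Procedure 1 gives it a sparsest information pattern with no structurally fixed modes;

(b) if each group is given any such sparsest pattern, then their union solves $\mathcal P$, at cost

$$(k+1)\bigl(p+m+\max\{p,m\}\bigr); \tag{3}$$

(c) a solution to $\mathcal P$ can be computed from $\mathcal D(\bar A)$ and $k$ in time $\mathcal O(|\mathcal V|+|\mathcal E|)$, where $(\mathcal V,\mathcal E)$ is the digraph $\mathcal D(\bar A,\bar B,\bar C)$ of that solution. ◇

For comparison, the running time stated in [1] is $\mathcal O(k\max\{|\mathcal V|+|\mathcal E|,(|\mathcal I_B|+|\mathcal I_C|)^{5/2}\})$.

Lemma 1 also yields the full criterion of [4], although Theorem 1 does not need it. Neither **A1** nor dedicated devices are assumed here.

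*Corollary 1:* A pattern $(\bar A,\bar B,\bar C,\bar K)$ has no structurally fixed modes if and only if, in its closed-loop digraph,

(a) every state lies in an SCC that contains a link, and

(b) some family of vertex-disjoint cycles covers the states.

If either condition fails, then every realization has a fixed mode. ◇

Applying Corollary 1 after each of finitely many prescribed sets of link failures gives Theorem 1 of [1].

## V. Illustrative example

Take eight states, each with a self-loop, so that **A1** holds. Add edges from each of $x_1,x_2,x_3$ to $x_5$, and from $x_4$ to each of $x_6,x_7,x_8$. Then $p=m=4$. A layer has an actuator $u_i$ at $x_i$ for $i\le4$ and a sensor $y_i$ at $x_i$ for $i\ge5$.

Every reachable pair contains $y_5$ or $u_4$, so a maximum matching has only two pairs. The procedure printed in [1] sends all its additional links to one actuator. At least one of the two unmatched actuators therefore receives no link, and the self-loop weight at its state is a fixed mode.

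Procedure 1 may choose the pairs $(u_1,y_5)$ and $(u_4,y_6)$, and then the links

$$y_5\to u_4,\qquad y_6\to u_1,\qquad y_7\to u_2,\qquad y_8\to u_3.$$

The closed-loop digraph is now strongly connected. For $k=1$, two copies of this design are optimal, at cost $24$.

## VI. Conclusions and further research

Under **A1**, the optimal resilient co-design follows from a trace identity, a greedy pairing and a count over sources and sinks. The trace argument relies on each plant parameter occupying a single entry and on the absence of cancellation in (2). It would be of interest to know how far it extends to plants with dependent parameters.

## APPENDIX

Proof of Lemma 1: Let $\chi_0=\det(zI-A)$ and $\chi=\det(zI-M)$. Suppose that they share a monic factor $f\in R[z]$ of positive degree, and write $\chi=fg$. Recall that the degrees in any one variable add under multiplication. Since $f$ divides $\chi_0$, *the factor $f$ contains no link variable*.

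However, $f$ contains some edge variable $a$. Otherwise, setting all edge variables to zero would show that $f$ divides $z^n$. Then $z$ would divide $\chi$, contrary to $\det M\ne0$.

The variable $a$ occurs in $\chi_0$, so by the permutation expansion of the determinant it is an edge of a cycle of $\mathcal D(\bar A)$. It occupies a single entry of $M$, so $\chi$ has degree at most one in $a$. Hence *the factor $g$ does not contain $a$*.

Any state of this cycle lies on a closed walk through some link $\kappa$. Joining the cycle to that walk gives a closed walk through both $a$ and $\kappa$. By (2), some $\operatorname{tr}M^r$ has a monomial divisible by $a\kappa$. But the eigenvalues of $M$ are the roots of $f$ together with those of $g$, so

$$\operatorname{tr}M^r=s_r(f)+s_r(g).$$

The first term does not contain $\kappa$, and the second does not contain $a$. This is a contradiction.

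Thus the resultant of $\chi_0$ and $\chi$ is nonzero. Fix a real $K$ for which it remains a nonzero polynomial in the entries of $A,B,C$. Outside the zero set of this polynomial, the gains $0$ and $K$ give disjoint spectra, so there is no fixed mode. ■

Proof of Lemma 2: Step 2 adds $q\geq1$ links, and Step 3 adds $\max\{p,m\}-q$. The links of Step 2, together with paths from each $u_i$ to $y_i$, form a closed walk $W$.

By maximality, every listed pair $(u,y)$ has a member on $W$. Whichever member it is, $u$ reaches $W$ and $W$ reaches $y$. So every actuator reaches $W$, and $W$ reaches every sensor. After Step 3, every sensor has a link to an actuator, and every actuator has a link from a sensor. Hence all devices lie in the SCC of $W$. So do all states, since each lies on a walk from an actuator to a sensor.

For the running time, search the digraph once from all actuators simultaneously, recording for each vertex the actuator from which it was reached. This gives a pair for each sensor. One backward search from the sensors gives a pair for each actuator. The list has at most $p+m$ pairs, and Steps 2 and 3 take one pass each. ■

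Proof of Theorem 1: We first show that (3) is a lower bound. Let $S$ be a source, and suppose that no link ends at an actuator attached to $S$. Then the rows of $A+BKC$ indexed by $S$ equal $[\,A_{SS}\ \ 0\,]$ for every $K$, with the states of $S$ ordered first. So the eigenvalues of $A_{SS}$ are fixed modes in every realization.

A feasible design therefore has at least $k+1$ actuators attached to $S$, and at least $k+1$ links ending at them. Otherwise, at most $k$ failures would remove all those actuators or all those links. Since the actuators are dedicated, these counts add over the sources, giving $|\mathcal I_B|,|\mathcal K|\ge(k+1)p$. By transposition, $|\mathcal I_C|,|\mathcal K|\ge(k+1)m$. Thus the cost is at least (3).

(a) By Lemmas 1 and 2 and **A1**, any layer with the links of Procedure 1 has no structurally fixed modes. By the bounds above with $k=0$, no pattern with fewer than $\max\{p,m\}$ links achieves this.

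It remains to identify the minimum collections. If $(A,B)$ is uncontrollable, then $A$ has a left eigenvector $w$ with $wB=0$ (the Hautus test). Its eigenvalue is a fixed mode, because $w(A+BKC)=wA$. So the actuators of any layer ensure structural controllability. Conversely, every source needs an actuator, since otherwise its states evolve independently of the input. The same statements hold for sensors and sinks by transposition. Hence the minimum groups are exactly the layers.

(b) By (a), the union has cost (3). Any set of at most $k$ failures leaves one of the $k+1$ layers intact, with all its links. Setting all other gains to zero shows that a fixed mode of the damaged system is also a fixed mode of that layer. Almost every realization therefore has none. The union is feasible and meets the lower bound, so it is optimal.

(c) Find the SCCs in linear time [16], choose a layer, run Procedure 1 once, and output $k+1$ copies. If $\mathcal D(\bar A)$ has $e$ edges, this takes time $\mathcal O(n+e+(k+1)(p+m))=\mathcal O(|\mathcal V|+|\mathcal E|)$. ■

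Proof of Corollary 1: Taking a Schur complement gives

$$\det\begin{bmatrix}A&B&0\\0&-I&K\\C&0&-I\end{bmatrix}=\pm\det M.$$

The nonzero terms in the permutation expansion on the left correspond to the families of disjoint cycles that cover the states, with each unused device contributing $-1$. Different families give different monomials. Hence (b) holds if and only if $\det M\ne0$ in $R$, and sufficiency follows from Lemma 1.

If (b) fails, then $0$ is a fixed mode of every realization. If (a) fails, let $S$ be the nonempty set of states of an SCC that contains no link. Ordering the states by the SCCs of the closed-loop digraph makes $M$ block triangular, with $M_{SS}$ as a diagonal block. A step between states of $S$ stays inside that SCC, so it uses no link. Thus $M_{SS}=A_{SS}$, and the eigenvalues of this block are fixed modes in every realization. ■
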